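\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\ch}{ch}

\title{Lower bounds on eigenvalue multiplicities under constant rank-type
constraint qualifications for multifold conic programming}
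\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The naive constant rank-type constraint qualifications of Andreani et al.\ relax Robinson's condition on a semidefinite block only when its zero eigenvalue is simple. We show that an extension to any fixed multiplicity still misses some feasible sets, even if their constraints may be rewritten at will. Our results concern finite $C^1$ systems of equality, second-order cone and semidefinite constraints that have, at every feasible point, a blockwise reduction which is regular for the Approximate-Karush-Kuhn-Tucker condition. This covers Robinson's condition and the naive, sequential and (blockwise) facial constant rank conditions. Every smooth submanifold of codimension $c$ is the feasible set of such a system, defined on a neighborhood, with zero eigenvalues of multiplicity $c+1$, and for some submanifolds multiplicity $c$ is not enough. For the positive semidefinite $m\times m$ matrices with a kernel of dimension $c\geq2$, the least multiplicity is exactly $c$ if $m>c(c+1)/2$, and it lies between $c/4$ and $c$ if $c\geq38$ and $m\geq c+2$. The proofs use characteristic classes of the normal bundle.
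\\[0.2cm]
{\bf Keywords:} Constraint qualifications; Constant rank; Semidefinite programming; Second-order cone programming; Rank constraints; Characteristic classes.
\end{abstract}

\section{Introduction}

In this paper we ask which sets can be described by second-order cone and semidefinite constraints that satisfy a constant rank-type constraint qualification (CQ) at all feasible points. In nonlinear programming, such conditions go back to Janin \cite{janin}. They include the relaxed constant positive linear dependence condition (RCPLD) \cite{rcpld} and the constant rank of the subspace component (CRSC) \cite{cpg}.

Andreani, Haeser, Mito, Ram\'irez, Santos and Silveira \cite{naive} carried RCPLD and CRSC over to multifold conic problems. They call their conditions naive because Robinson's CQ is relaxed only on blocks that reduce to one scalar inequality. For a semidefinite block, this means that the zero eigenvalue is simple. Conditions without this restriction came later: the sequential conditions of \cite{seq}, the facial constant rank constraint qualification (CRCQ) of \cite{facial}, further studied in \cite{chieu}, and the facial CRSC of \cite{minface}.

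These conditions are usually compared for a fixed system of constraints. When the constraints may be rewritten, the differences tend to vanish locally. Near a given point, a system satisfying CRCQ or CRSC can be replaced by one satisfying Robinson's CQ; see \cite{lu,darosa} for nonlinear programming and \cite[Section 5]{minface} for the conic case. One might therefore expect that, up to reformulation, little is lost by treating only simple eigenvalues, or eigenvalues of small multiplicity. We prove that this fails for the feasible set as a whole, and we determine how large the multiplicities must be.

The \emph{multiplicity} of a system is the largest multiplicity of the zero eigenvalue of a semidefinite block at a feasible point. We call a system \emph{regular} if, at each feasible point, some blockwise reduction of it has the cone-continuity property of \cite{ccp}. This is the property needed to pass from Approximate-Karush-Kuhn-Tucker (AKKT) sequences to Lagrange multipliers. It follows from Robinson's CQ and from the naive, sequential and blockwise facial conditions. Our results are the following.
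\begin{itemize}
\item Every smooth submanifold of codimension $c\geq1$ is described, on a neighborhood, by a regular system of multiplicity $c+1$. For every $c$, this bound cannot be lowered (Theorem~\ref{thm:codim}).
\item The usual formulation of the rank constraint $X\succeq0$, $\dim\Ker X=c$, on symmetric $m\times m$ matrices is regular and has multiplicity $c$. If $c\geq2$ and $m>c(c+1)/2$, no regular system does better. If $c\geq38$ and $m\geq c+2$, every regular system has multiplicity greater than $c/4$. For matrices of rank one we obtain the weaker bound $(1-o(1))\sqrt m$ (Theorem~\ref{thm:rank}).
\item For each $r\geq1$, relaxing Robinson's CQ on blocks of multiplicity $r+1$ gives compact feasible sets that no regular system describes when it is relaxed only up to multiplicity $r$ (Corollary~\ref{cor:hierarchy}).
\end{itemize}
The lower bounds allow any number of equalities, second-order cones of any dimension, and semidefinite blocks of any order.

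The closest lower bounds that we know are those of Fawzi \cite{fawzi}, Averkov \cite{averkov} and Saunderson \cite{saunderson} on the blocks needed in affine lifts of convex sets. They rely on the facial structure of the set. Our sets are manifolds, so locally they need no conic constraint at all, and the obstruction is topological. The starting point is the classical fact that a level set of a submersion has a trivial normal bundle. We show that a regular conic system may have a nontrivial normal bundle, but that this bundle must be assembled from the kernels of the semidefinite blocks. We then bound the dimensions of these kernels with methods of Serre \cite{serre}, Schwarzenberger \cite{schw} and Atiyah \cite{atiyah}.

Section 2 recalls the CQs under study, and Section 3 relates them to regularity. The decomposition of the normal bundle is proved in Section 4. Section 5 gives the sharp bound in terms of the codimension, Section 6 treats rank constraints, and Section 7 contains some closing remarks.

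\medskip
{\bf Notation:} We write $J_g(x)$ for the derivative of $g$ at $x$, $J_g(x)^T$ for its adjoint, and $C^*:=\{v\mid\langle v,y\rangle\geq0\ \forall y\in C\}$ for the dual of a cone $C$. The eigenvalues of a symmetric matrix $X\in\S^m$ are $\sigma_1(X)\leq\dots\leq\sigma_m(X)$. For a subspace $L\subseteq\R^m$, we identify $\Sym^2L$ with the matrices in $\S^m$ whose range lies in $L$. Submanifolds are embedded and have no boundary, and smooth means $C^\infty$. We refer to \cite{ms} for vector bundles and characteristic classes.

\section{Constant rank-type conditions for multifold conic constraints}

We consider problems of the form
\begin{equation}\label{prob}
\begin{array}{ll}
\text{Minimize} & f(x),\\
\text{s.t.} & h(x)=0,\\
& g_j(x)\in K_j,\quad j=1,\dots,\ell,
\end{array}
\end{equation}
where all functions are $C^1$ on an open set $U\subseteq\R^n$ and $h$ takes values in $\R^p$. Each $K_j$ is either a second-order cone $\{(y_0,\bar y)\in\R^{m_j}\mid y_0\geq\|\bar y\|\}$ with $m_j\geq2$, or a semidefinite cone $\S^{m_j}_+$ with $m_j\geq1$. Scalar inequalities are semidefinite blocks of order one.

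We call the constraints a \emph{description} of their feasible set $\Omega\subseteq U$. The \emph{multiplicity} of the description is the maximum of $\dim\Ker g_j(x)$ over $x\in\Omega$ and over the semidefinite blocks, and it is zero if there are none.

Fix $x^*\in\Omega$. A \emph{reduction} of block $j$ consists of a pointed closed convex cone $C_j$ in a Euclidean space $Y_j$ and a $C^1$ map $\Xi_j$ into $Y_j$, defined near $y^*=g_j(x^*)$. We require that $\Xi_j(y^*)=0$, that $J_{\Xi_j}(y^*)$ be onto, and that $y\in K_j$ be equivalent to $\Xi_j(y)\in C_j$ near $y^*$. By the chain rule for normal cones \cite[Section 3.4.4]{bs},
\begin{equation}\label{normal}
\{\mu\in K_j\mid\langle\mu,y\rangle=0\}=J_{\Xi_j}(y)^TC_j^*
\quad\text{for all $y$ near $y^*$ with }\Xi_j(y)=0.
\end{equation}

For an inactive block, $Y_j=\{0\}$. For a second-order cone, the usual reductions are the identity at the vertex, and $y_0-\|\bar y\|$ or $\frac12(y_0^2-\|\bar y\|^2)$ at the other boundary points. For a semidefinite block with $\dim\Ker y^*=r$, the \emph{spectral reduction} to $\S^r_+$ is
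\[
\Xi(y)=E(y)^Ty\,E(y).
\]
Here $E(y)$ is obtained by projecting an orthonormal basis $E_0$ of $\Ker y^*$ onto the eigenspace of the $r$ smallest eigenvalues of $y$ and applying the Gram--Schmidt process. This map is smooth and $J_\Xi(y^*)Z=E_0^TZE_0$; see \cite[Example 3.140]{bs}.

Given a reduction of each block, put $\Phi_0:=h$, $\Phi_j:=\Xi_j\circ g_j$, and
\[
\Phi:=(\Phi_0,\dots,\Phi_\ell),\qquad C:=\{0\}\times C_1\times\dots\times C_\ell,\qquad H(x):=J_\Phi(x)^TC^*.
\]
Near $x^*$, the feasible set is $\Phi^{-1}(C)$. The KKT conditions at $x^*$ read $\nabla f(x^*)\in H(x^*)$. A \emph{singular multiplier} is a vector $\eta\in C^*$ with $J_\Phi(x^*)^T\eta=0$, and Robinson's CQ says that the only one is zero. By \eqref{normal}, the set of blocks on which some singular multiplier is nonzero does not depend on the reductions.

Let $I_R$ consist of the second-order cone blocks at a nonzero boundary point and the semidefinite blocks with a simple zero eigenvalue. For these, \cite{naive} uses the scalar reductions $\frac12(y_0^2-\|\bar y\|^2)$ and $\sigma_1(y)$. Let $I_N$ consist of the remaining active blocks. For $I\subseteq\{1,\dots,p\}$ and $J\subseteq I_R$, consider the system
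\begin{equation}\label{naivesys}
\sum_{i\in I}\lambda_i\nabla h_i(x^*)+\sum_{j\in J}\alpha_j\nabla\Phi_j(x^*)+\sum_{j\in I_N}J_{\Phi_j}(x^*)^T\eta_j=0,\qquad\eta_j\in C_j^*.
\end{equation}
Let $J_-$ be the set of $j\in I_R$ for which $-\nabla\Phi_j(x^*)$ is a linear combination of the $\nabla h_i(x^*)$ plus a nonnegative combination of the $\nabla\Phi_s(x^*)$, $s\in I_R$.

\begin{definition}[\cite{naive}]
The \emph{naive RCPLD} holds at $x^*$ if $J_h$ has constant rank near $x^*$ and the following is true when $I$ indexes a basis of the equality gradients at $x^*$. Whenever \eqref{naivesys} has a nontrivial solution with $\alpha\geq0$, the family $\{\nabla h_i(x)\}_{i\in I}\cup\{\nabla\Phi_j(x)\}_{j\in J}$ is linearly dependent for all $x$ near $x^*$.

The \emph{naive CRSC} holds at $x^*$ if the gradients of $h$ and of $\Phi_j$, $j\in J_-$, have constant rank near $x^*$ and the following is true. When $I$ and $J\cap J_-$ index a basis of these gradients at $x^*$, and $J\supseteq I_R\setminus J_-$, system \eqref{naivesys} has no nontrivial solution with $\alpha_j\geq0$ for $j\notin J_-$.
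\end{definition}

For semidefinite blocks, the definitions printed in \cite{naive} admit more multipliers in \eqref{naivesys}; in particular, they do not impose complementarity. This makes them stronger, so our lower bounds apply to them too.

\begin{definition}[\cite{facial,minface}]
The \emph{facial CRCQ} holds at $x^*$, for the chosen reductions, if $H(x^*)$ is closed and there is a neighborhood of $x^*$ on which $\dim J_\Phi(x)^TF^\perp$ is constant for every face $F$ of $C$. The \emph{facial CRSC} requires that $H(x^*)$ be closed and that this dimension be constant for the smallest face $F$ containing $C\cap\Img J_\Phi(x^*)$.
\end{definition}

\begin{remark}\label{rem:crit}
Suppose that $\Phi=B\circ z$ near $x^*$, where $J_z(x^*)$ is onto, $B$ is linear, and $B^TC^*$ is closed. Then the facial CRCQ holds at $x^*$. Indeed, $J_z(x)^T$ is injective near $x^*$, so $H(x^*)$ is closed and $\dim J_\Phi(x)^TF^\perp=\dim B^TF^\perp$. All our upper bounds use this observation.
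\end{remark}

\section{Regularity and the Approximate-KKT approach}

The lower bounds use only one consequence of the conditions above. It is the cone-continuity property of \cite{ccp}, stated for the reduced problem.

\begin{definition}
A point $x^*\in\Omega$ is \emph{regular} if the blocks have reductions at $x^*$ such that
\[
x^k\to x^*,\quad v^k\in H(x^k),\quad v^k\to v\qquad\Longrightarrow\qquad v\in H(x^*).
\]
It is \emph{$r$-naive} if, in addition, every singular multiplier vanishes on all semidefinite blocks with $\dim\Ker g_j(x^*)>r$. A description is regular, or $r$-naive, if all its feasible points are.
\end{definition}

The reductions may be chosen independently at different points. Thus an $r$-naive description may violate Robinson's CQ on equalities, on all second-order cone blocks, and on semidefinite blocks of multiplicity at most $r$.

Recall that $x^*$ is an \emph{AKKT point} of \eqref{prob} \cite{ahv,seq} if there are $x^k\to x^*$, $\lambda^k\in\R^p$ and $\mu_j^k,y_j^k\in K_j$ such that $y_j^k\to g_j(x^*)$, $\langle\mu_j^k,y_j^k\rangle=0$ and
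\[
\nabla f(x^k)+J_h(x^k)^T\lambda^k-\sum_{j=1}^\ell J_{g_j}(x^k)^T\mu_j^k\to0.
\]
The next proposition uses standard arguments and serves to fix the scope of our results.

\begin{proposition}\label{prop:scope}
A point $x^*\in\Omega$ is regular in each of the following cases:
\begin{enumerate}
\item[(a)] the naive RCPLD or the naive CRSC holds, in which case $x^*$ is also $1$-naive;
\item[(b)] the facial CRSC holds for some reductions of the blocks;
\item[(c)] for every objective function, the AKKT condition at $x^*$ implies the KKT conditions.
\end{enumerate}
\end{proposition}

Case (b) includes Robinson's CQ and the facial CRCQ. Case (c) includes seq-CRCQ and seq-CPLD, by \cite[Theorem 4.2]{seq}.

\begin{proof}
Let $x^k\to x^*$, $v^k\in H(x^k)$ and $v^k\to v$.

(a) We follow \cite{naive}. Use Carath\'eodory's lemma under RCPLD, or the chosen basis under CRSC. Along a subsequence, this writes $v^k$ as the left-hand side of \eqref{naivesys} evaluated at $x^k$, with fixed sets $I,J$ and sign conditions for which \eqref{naivesys} has only the trivial solution. The coefficients are bounded, since otherwise normalizing them would give a nontrivial solution. Passing to the limit gives $v\in H(x^*)$; under CRSC we use here that $\pm\nabla\Phi_j(x^*)\in H(x^*)$ for $j\in J_-$. The rewriting does not change $\eta_j$ for $j\in I_N$. Applying it at $x^*$ to a singular multiplier therefore shows that these components vanish.

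(b) Put $A=J_\Phi(x^*)$. By minimality of $F$, some $d_0$ has $Ad_0$ in the relative interior of $F$. The same is true of $d+\varepsilon d_0$ whenever $Ad\in C$ and $\varepsilon>0$. The subspaces $J_\Phi(x)^{-1}(\operatorname{span}F)=(J_\Phi(x)^TF^\perp)^\perp$ have constant dimension, so they vary continuously. Hence there are $d^k\to d+\varepsilon d_0$ with $J_\Phi(x^k)d^k\in F$ for large $k$, and then $\langle v^k,d^k\rangle\geq0$. Letting $k\to\infty$ and $\varepsilon\to0$, we get $v\in(A^{-1}C)^*=\operatorname{cl}H(x^*)=H(x^*)$.

(c) On the active blocks, use the identity at a vertex and $y_0-\|\bar y\|$ at other boundary points of a second-order cone. For a semidefinite block, use the Schur complement $\Xi(y)=y_{22}-y_{21}y_{11}^{-1}y_{12}$, where the second group of coordinates spans $\Ker y^*$. Its derivative is $Z\mapsto E^TZE$, with $E^T=(-y_{21}y_{11}^{-1},\,I)$. In each case $J_{\Xi_j}(y)^TC_j^*$ lies in $K_j$ and is orthogonal to a point $y'\in K_j$ that tends to $y^*$ with $y$. The three choices are
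\[
y'=0,\qquad y'=(\|\bar y\|,\bar y),\qquad y'=y-\operatorname{diag}(0,\Xi(y)).
\]
So $x^*$ is an AKKT point for $f(x)=\langle v,x\rangle$, and the KKT conditions give $v\in H(x^*)$.
\end{proof}

When the feasible set is a manifold $M$, regularity controls the whole reduced Jacobian. We write $T_x$ and $N_x$ for the tangent and normal spaces of $M$ at $x$.

\begin{lemma}\label{lem:local}
Let $\Omega=M$ be a $C^1$ submanifold of codimension $c$, and let $x^*\in M$ be regular, with reduced map $\Phi$. Then:
\begin{enumerate}
\item[(a)] $H(x^*)=N_{x^*}$, and some singular multiplier lies in the interior of $C^*$;
\item[(b)] $J_\Phi$ has rank $c$ in a neighborhood of $x^*$;
\item[(c)] for $x\in M$ near $x^*$, we have $\Phi(x)=0$, $\Ker J_\Phi(x)=T_x$ and $\Img J_\Phi(x)=\Img J_\Phi(x^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $d\in T_{x^*}$, then $\pm J_\Phi(x^*)d\in C$, so $J_\Phi(x^*)d=0$. Hence $H(x^*)\subseteq\Img J_\Phi(x^*)^T\subseteq N_{x^*}$. Conversely, given $v\in N_{x^*}$, choose a $C^1$ function $f$ that vanishes on $M$ near $x^*$ and has $\nabla f(x^*)=v$. Let $x^k$ minimize
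\[
f(x)+\|x-x^*\|^2+\tfrac k2\operatorname{dist}(\Phi(x),C)^2
\]
over a small closed ball around $x^*$. The minimum is at most zero, so every limit point is feasible and hence equals $x^*$. For large $k$, stationarity gives $\nabla f(x^k)+2(x^k-x^*)\in H(x^k)$. Regularity then yields $v\in H(x^*)$.

Since $C$ is pointed, $C^*$ has nonempty interior. The map $J_\Phi(x^*)^T$ sends this interior onto the relative interior of the subspace $H(x^*)$, which contains zero. This gives the required multiplier $\eta$.

(b) By (a), the rank is $c$ at $x^*$, and so it is at least $c$ nearby. Suppose that $A_k=J_\Phi(x^k)$ has rank greater than $c$, with $x^k\to x^*$. By counting dimensions, there are $\zeta^k$ with $0\neq A_k^T\zeta^k\in T_{x^*}$. Let $\Pi$ be the orthogonal projection onto $N_{x^*}$. The maps $\Pi A_k^T$ converge to a map onto $N_{x^*}$ that annihilates $\eta$. Hence there are $\eta^k\to\eta$ with $A_k^T\eta^k\in T_{x^*}$.

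For large $k$ and small $\varepsilon_k>0$, both vectors $A_k^T(\eta^k\pm\varepsilon_k\zeta^k)$ belong to $H(x^k)\cap T_{x^*}$, and one of them is nonzero. Normalizing it and using regularity, we find a unit vector in $H(x^*)\cap T_{x^*}$. This contradicts (a).

(c) By the rank theorem, $x^*$ has a neighborhood $W$ with the following properties. The set $\Phi^{-1}(0)\cap W$ is a submanifold of codimension $c$. The set $\Phi(W)$ is a submanifold of dimension $c$, whose tangent space at $\Phi(x)$ is $\Img J_\Phi(x)$. The first submanifold is contained in $M$ and has the same dimension, so it is open in $M$. All three assertions follow.
\end{proof}

\begin{remark}\label{rem:naive}
The multiplier in (a) is nonzero on every active block. Consequently, a description of a submanifold is $r$-naive if, and only if, it is regular and has multiplicity at most $r$.
\end{remark}

\section{The normal bundle of a regular description}

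We now assemble the local information of Lemma~\ref{lem:local}. The reductions at different points are unrelated, so we work with objects that do not depend on them.

\begin{definition}
Let $\E$ be a real vector bundle of rank $r$. A subbundle $N\subseteq\Sym^2\E$ has \emph{constant type} if there is a subspace $V\subseteq\S^r$ such that, near every point, $\E$ has a continuous frame $T(x)\colon\R^r\to\E(x)$ with $N(x)=T(x)VT(x)^T$.
\end{definition}

\begin{theorem}\label{thm:split}
Consider a regular description of a connected $C^1$ submanifold $M$. For each semidefinite block, the spaces $\E_j(x):=\Ker g_j(x)$ form a vector bundle over $M$, of rank $r_j$ say. The normal bundle $N$ of $M$ satisfies
\begin{equation}\label{split}
N\cong(\text{trivial bundle})\oplus\bigoplus_{j:\ r_j\geq2}N_j,
\end{equation}
where each $N_j$ is a subbundle of $\Sym^2\E_j$ of constant type.
\end{theorem}

\begin{proof}
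For $x\in M$, let $B_0(x)=\R^p$, and for $j\geq1$ let $B_j(x)$ be the span of $\{\mu\in K_j\mid\langle\mu,g_j(x)\rangle=0\}$. For a semidefinite block, $B_j(x)=\Sym^2\E_j(x)$. Let $a_0(x)=J_h(x)$, and let $a_j(x)$ be $J_{g_j}(x)$ followed by the orthogonal projection onto $B_j(x)$. Define
\[
F_{-1}(x)=N_x,\qquad F_j(x)=F_{j-1}(x)\cap\Ker a_j(x),\qquad N_j(x)=a_j(x)F_{j-1}(x)
\]
for $j=0,\dots,\ell$. None of these definitions involves a reduction.

Fix $x^*\in M$ and reductions for which it is regular, and let $x\in M$ be near $x^*$. We have $\Phi(x)=0$, and $C_j^*$ spans $Y_j$. So \eqref{normal} gives $B_j(x)=\Img J_{\Xi_j}(g_j(x))^T$. Thus each $B_j$ is a vector bundle, and so is each $\E_j$. Moreover, $J_{\Xi_j}(g_j(x))$ restricts to an isomorphism $R_j(x)\colon B_j(x)\to Y_j$, continuous in $x$, and
\[
R_j(x)a_j(x)=J_{\Phi_j}(x).
\]
This also holds for $j=0$, with $R_0$ the identity.

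By Lemma~\ref{lem:local}(c), $J_\Phi(x)$ maps $N_x$ isomorphically onto the fixed space $V^*:=\Img J_\Phi(x^*)$. It therefore maps $F_j(x)$ onto $\{v\in V^*\mid v_0=0,\dots,v_j=0\}$, and
\begin{equation}\label{transport}
N_j(x)=R_j(x)^{-1}\{v_j\mid v\in V^*,\ v_0=0,\dots,v_{j-1}=0\}=R_j(x)^{-1}R_j(x^*)N_j(x^*).
\end{equation}
Hence the $F_j$ and $N_j$ are vector bundles, $F_\ell=0$, and
\[
N\cong\bigoplus_{j=0}^\ell F_{j-1}/F_j\cong\bigoplus_{j=0}^\ell N_j.
\]

It remains to identify the summands. By \eqref{transport}, $N_0(x)$ is a locally constant subspace of $\R^p$. Since $M$ is connected, $N_0$ is trivial.

For a second-order cone block, $B_j$ has rank $0$, $1$ or $m_j$, according to whether $g_j(x)$ is an interior point, a nonzero boundary point or the vertex. The same case therefore occurs throughout $M$. In the first case $N_j=0$. In the second, $B_j$ has the nowhere zero section $([g_j(x)]_0,-\overline{g_j(x)})$, so its subbundle $N_j$ is trivial. In the third, $R_j(x)=J_{\Xi_j}(0)$ does not depend on $x$. Then $N_j(x)$ is a constant subspace of $\R^{m_j}$, by \eqref{transport}.

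For a semidefinite block with $r_j\leq1$, the bundle $B_j$ is zero or is spanned by the orthogonal projector onto $\E_j(x)$. Again $N_j$ is trivial.

Finally, let $r_j\geq2$. By \eqref{normal} and self-duality, $R_j(x)$ maps the semidefinite cone of $\Sym^2\E_j(x)$ onto $C_j$. So $R_j(x)^{-1}R_j(x^*)$ is a linear isomorphism between two semidefinite cones. Such a map is a congruence $Z\mapsto TZT^T$ \cite{schneider}. The factor $T$ is unique up to sign and can be chosen continuously near $x^*$. By \eqref{transport} and the connectedness of $M$, the bundle $N_j$ has constant type.
\end{proof}

\section{A sharp bound in terms of the codimension}

For $X\in\S^m$ with $\sigma_c(X)<\sigma_{c+1}(X)$, let $Q(X)$ be the orthogonal projector onto the eigenspace of the $c$ smallest eigenvalues. It depends smoothly on $X$. Requiring a vector to lie in the eigenspace of the remaining eigenvalues defines
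\[
D_{c,m}:=\{(X,v)\in\S^m\times\R^m\mid\sigma_c(X)<\sigma_{c+1}(X),\ Q(X)v=0\}.
\]
This is a connected smooth submanifold of codimension $c$.

\begin{theorem}\label{thm:codim}
Let $c\geq1$.
\begin{enumerate}
\item[(a)] Every smooth submanifold $M\subseteq\R^n$ of codimension $c$ has a description of multiplicity $c+1$ that satisfies the facial CRCQ at every feasible point. It consists of one smooth semidefinite constraint on a neighborhood of $M$.
\item[(b)] If $m\geq c^2+2c$, every regular description of $D_{c,m}$ has multiplicity at least $c+1$.
\end{enumerate}
\end{theorem}

Counting ranks in \eqref{split} cannot prove (b), because the number of blocks is unrestricted and $\Sym^2\E_j$ has rank $r_j(r_j+1)/2$. We use Stiefel--Whitney classes instead.

Let $\Gr$ be the Grassmannian of $c$-planes in $\R^m$, and let $\tau$ be its tautological bundle. There is a graded ring homomorphism $\rho$ from the symmetric polynomials in $\F_2[t_1,\dots,t_c]$ to $H^*(\Gr;\F_2)$ that sends the $i$-th elementary symmetric polynomial to $w_i(\tau)$. It is bijective in degrees at most $m-c$. It also commutes with the total Steenrod square, which acts on polynomials as the ring homomorphism $\Sq$ sending each variable $t$ to $t+t^2$. See \cite[\S\S6--8]{ms}. For a bundle $B$ over $\Gr$ of rank at most $m-c$, let $W(B)$ be the unique symmetric polynomial of degree at most $\operatorname{rank}B$ with $\rho(W(B))=w(B)$.

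The following lemma is due to Serre \cite{serre}. We include a short proof.

\begin{lemma}\label{lem:serre}
If a nonzero homogeneous polynomial $P$ over $\F_2$ divides $\Sq P$, then $P$ is a product of linear forms over $\F_2$.
\end{lemma}

\begin{proof}
Let $Z$ be the zero set of $P$ over the algebraic closure of $\F_2$, and let $\varphi$ square each coordinate. If $u\in Z$, then $u+\varphi u\in Z$. Applying this to multiples of $u$, we get $u+\lambda\varphi u\in Z$ for every scalar $\lambda$.

We claim that $u+a_1\varphi u+\dots+a_d\varphi^du\in Z$ for all scalars $a_i$, and argue by induction on $d$. Put $b_0=1$ and $b_i=a_i+\lambda b_{i-1}^2$. Then $b_d$ is a polynomial in $\lambda$ of degree $2^d-1$, so we may choose $\lambda$ with $b_d=0$. The point $u'=\sum_{i<d}b_i\varphi^iu$ lies in $Z$ by induction, and $u'+\lambda\varphi u'$ is the point in the claim.

As $Z$ is a Zariski closed cone, it contains the span of all $\varphi^iu$. This proper subspace is invariant under $\varphi$, so its reduced echelon basis has entries in $\F_2$. Thus the product of all nonzero linear forms over $\F_2$ vanishes on $Z$. By the Nullstellensatz, $P$ divides a power of that product.
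\end{proof}

The next lemma is a finite-dimensional form of an idea from the study of maps between classifying spaces \cite{am}: Steenrod operations force characteristic classes to factor like those of a representation.

\begin{lemma}\label{lem:roots}
Let $\E$ be a real bundle of rank $r$ over $\Gr$, with $\max\{2r,\,r(r+1)/2\}\leq m-c$. There is a multiset of linear forms $u_1,\dots,u_r\in\F_2[t_1,\dots,t_c]$, possibly zero, with the following properties. The multiset is invariant under permutations of the variables. For every subbundle $N'\subseteq\Sym^2\E$, the polynomial $W(N')$ is a product of factors of the form $1+u_a+u_b$.
\end{lemma}

\begin{proof}
Let $W_i$ be the homogeneous components of $W(\E)$, and put $P(T)=\sum_{i=0}^rW_iT^{r-i}$, where $T$ is a new variable. For classes $s_a$ of degree one,
\[
\Sq\prod_a(T+s_a)=\prod_a(T+s_a)\prod_a(T+1+s_a).
\]
By the splitting principle, the identity $\Sq P=P(T)P(T+1)$ holds after $\rho$ is applied to the coefficients of the powers of $T$. These coefficients have degree at most $2r\leq m-c$, so the identity holds in $\F_2[T,t_1,\dots,t_c]$.

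Since $P$ is monic in $T$, Lemma~\ref{lem:serre} gives $P=\prod_{a=1}^r(T+u_a)$. The multiset of the $u_a$ is invariant because the $W_i$ are symmetric. The splitting principle also gives $W(\Sym^2\E)=\prod_{a<b}(1+u_a+u_b)$. If $N''$ is a complement of $N'$, then $W(N')W(N'')$ has the same image under $\rho$ as this product, and its degree is at most $r(r+1)/2\leq m-c$. The two polynomials are therefore equal, and unique factorization finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codim}]
(a) Let $\pi\colon U\to M$ be the normal projection of a tubular neighborhood. Put $\delta(x)=x-\pi(x)$, and let $P(x)$ be the orthogonal projector onto $T_{\pi(x)}$. Define
\[
g(x)=\begin{bmatrix}0&\delta(x)^T\\ \delta(x)&P(x)\end{bmatrix}\in\S^{n+1}.
\]
Then $g(x)\succeq0$ exactly when $\delta(x)=0$. In that case $\Ker g(x)=\R\oplus N_x$ has dimension $c+1$.

Near $x^*\in M$, the eigenspace of the $c+1$ smallest eigenvalues of $g(x)$ is $\R\oplus N_{\pi(x)}$. Start the spectral reduction from $E_0=\operatorname{diag}(1,E_0')$, where $E_0'$ is an orthonormal basis of $N_{x^*}$. Then $E(g(x))=\operatorname{diag}(1,E'(x))$, and
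\[
\Phi(x)=B(z(x)),\qquad B(z)=\begin{bmatrix}0&z^T\\ z&0\end{bmatrix},\qquad z(x)=E'(x)^T\delta(x).
\]
Here $J_z(x^*)=(E_0')^T$ is onto and $B^T\S^{c+1}_+=\R^c$. Remark~\ref{rem:crit} applies.

(b) Embed $\Gr$ in $D_{c,m}$ by sending a plane with orthogonal projector $Q$ to $(I-Q,0)$. The normal space at this point is $\{0\}\times\Img Q$, so $N$ restricts to $\tau$.

Suppose that a regular description has multiplicity at most $c$. Restrict \eqref{split} to $\Gr$. The ranks of the $N_j$ add up to at most $c\leq m-c$, so
\[
\prod_jW(N_j)=W(\tau)=\prod_{i=1}^c(1+t_i).
\]
Lemma~\ref{lem:roots} applies to every $\E_j$, because $m-c\geq c^2+c$. By unique factorization, some $\E_j$ has forms $u_a,u_b$ with $u_a+u_b=t_1$. One of them is a sum of $s$ variables and the other is a sum of $s+1$ variables, where $0\leq s\leq c-1$. The multiset contains the orbits of both forms, and hence
\[
r_j\geq\binom cs+\binom c{s+1}=\binom{c+1}{s+1}\geq c+1.
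\]
This is a contradiction.
\end{proof}

\begin{example}
An open M\"obius band in $\R^3$ has a nontrivial normal line bundle. By Theorem~\ref{thm:codim}(a), it is the feasible set of a $4\times4$ semidefinite constraint that has a double zero eigenvalue and satisfies the facial CRCQ. By Theorem~\ref{thm:split}, no regular description avoids a multiple zero eigenvalue.
\end{example}

\section{Extension to rank constraints}

For $1\leq c<m$, consider
\[
M_{c,m}:=\{X\in\S^m_+\mid\dim\Ker X=c\}.
\]
This is a smooth submanifold of codimension $c(c+1)/2$, whose normal space at $X$ is $\Sym^2\Ker X$ \cite{sf}. On the open set $U=\{X\mid\sigma_{c+1}(X)>\max\{\sigma_c(X),0\}\}$, it has the familiar smooth description
\begin{equation}\label{rank}
X\succeq0,\qquad-\sigma_1(X)-\dots-\sigma_c(X)\geq0.
\end{equation}
With the spectral reduction $\Xi$, we have $\Phi=B\circ\Xi$, where $B(Z)=(Z,-\operatorname{trace}Z)$ and $B^TC^*=\S^c_+-\R_+I=\S^c$. By Remark~\ref{rem:crit}, description \eqref{rank} satisfies the facial CRCQ at every feasible point. Its multiplicity is $c$.

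We now ask how much this multiplicity can be lowered. We allow any diffeomorphic copy of the feasible set, which covers changes of coordinates and slack variables that are $C^1$ functions of $X$.

\begin{theorem}\label{thm:rank}
Let $2\leq c<m$. Let $M$ be a $C^1$ submanifold of codimension $d$ in a Euclidean space. Assume that $M$ is diffeomorphic to an open subset of $M_{c,m}$ containing all orthogonal projectors of rank $m-c$. If $M$ has a regular description of multiplicity $r$, then:
\begin{enumerate}
\item[(a)] $r\geq c$, provided that $m>c(c+1)/2$;
\item[(b)] $r>c/4$, provided that $m\geq c+2$ and $d+2(c+2)<2^{\lfloor(c+2)/4\rfloor}$;
\item[(c)] $r(r+1)/2\geq\lfloor c/2\rfloor-\log_2(d+m)$, provided that $m=c+1$.
\end{enumerate}
\end{theorem}

For $M=M_{c,m}$, part (a) says that \eqref{rank} is optimal. In this case $d=c(c+1)/2$, and the inequality on $d$ in (b) holds for all $c\geq38$. Indeed, for $38\leq c\leq41$ its left side is at most $947$ and its right side is $1024$. Increasing $c$ by four doubles the right side and less than doubles the left side. Part (c) gives $r\geq(1-o(1))\sqrt m$.

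Part (b) concerns a range in which Lemma~\ref{lem:roots} may not apply, and it uses the constant type of the summands. We need two lemmas. Write $H^*(\CP^k;\C)=\C[z]/(z^{k+1})$, where $z$ is the first Chern class of the tautological line bundle $L$. In this ring,
\begin{equation}\label{moments}
\sum_in_ie^{v_iz}=0\quad\Longleftrightarrow\quad\sum_in_iq(v_i)=0\ \text{ for every polynomial $q$ of degree at most $k$}.
\end{equation}
Fix an extension $\nu$ of the $2$-adic valuation to the algebraic numbers. Call an algebraic number $v$ \emph{even} if $\nu(v)\geq1$, and \emph{odd} if $\nu(v-1)\geq1$. An algebraic number may be neither, but the numbers that are even or odd are closed under addition.

\begin{lemma}\label{lem:parity}
Let $\E$ be a real bundle of rank $r$ over $\CP^k$, with $2r\leq k$. Let $N'\subseteq\Sym^2\E$ be a subbundle of constant type and rank $s$. Then its Chern character has the form $\ch(N'\otimes\C)=\sum_{i=1}^se^{v_iz}$, where each $v_i$ is even or odd.
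\end{lemma}

\begin{proof}
The frames in the definition of constant type reduce the structure group of $\E$ to the Lie group $\{T\in GL_r(\R)\mid TVT^T=V\}$. Since $\CP^k$ is simply connected, we can reduce it to the identity component, and then to a maximal compact subgroup $G$ of that component. The group $G$ is connected, and $\E$ and $N'$ are associated with its representations $\R^r$ and $V$.

Let $\mathfrak t$ be the complexified Lie algebra of a maximal torus of $G$. By the theorems of Borel and Chevalley, $H^*(BG;\C)$ is the algebra of Weyl-invariant polynomials on $\mathfrak t$, and it has algebraically independent homogeneous generators $P_i$. The Chern character of a representation with weights $\omega$ is $\sum_\omega e^\omega$; see \cite{bh}.

The classifying map of our bundle sends $P_i$ to $a_iz^{\deg P_i}$ for some $a_i\in\C$, where we take $a_i=0$ if $\deg P_i>k$. The map $(P_i)_i$ is the quotient map of $\mathfrak t$ by the Weyl group, so it is onto. Choose $\xi\in\mathfrak t$ with $P_i(\xi)=a_i$ for all $i$. Then every homogeneous invariant $P$ is sent to $P(\xi)z^{\deg P}$. Evaluating the weights at $\xi$, we obtain
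\[
\ch(\E\otimes\C)=\sum_{a=1}^re^{u_az},\qquad\ch(N'\otimes\C)=\sum_{i=1}^se^{v_iz}.
\]
Each $v_i$ has the form $u_a+u_b$, because $V$ is a subrepresentation of $\Sym^2\R^r$.

We now use integrality, in the manner of Schwarzenberger \cite{schw}. The complex $K$-theory of $\CP^k$ is generated additively by $1,L,\dots,L^k$ \cite[\S7]{adams}. So $\sum_ae^{u_az}=\sum_{b=0}^kn_be^{bz}$ with integers $n_b$. Put $\beta_a=u_a(u_a-1)/2$. Since $2r\leq k$, relation \eqref{moments} gives $\sum_a\beta_a^i=\sum_bn_b\binom b2^i$ for $1\leq i\leq r$. Comparing formal logarithms, we get
\[
\prod_{a=1}^r(1+\beta_aT)\equiv\prod_{b=0}^k\Big(1+\tbinom b2T\Big)^{n_b}\pmod{T^{r+1}}.
\]
The polynomial on the left thus has integer coefficients, so each $\beta_a$ is an algebraic integer. Hence $u_a$ is algebraic and $\nu(u_a)+\nu(u_a-1)\geq1$. These two valuations cannot both be positive, so one of them is at least $1$. Therefore each $u_a$, and then each $v_i$, is even or odd.
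\end{proof}

\begin{lemma}\label{lem:sign}
Let $q_k(v)=\sum_{i=0}^k\binom vi(-2)^i$ and $\kappa=\lfloor(k+1)/2\rfloor$. Then $\nu(q_k(v)-1)\geq\kappa+1$ if $v$ is even, and $\nu(q_k(v)+1)\geq\kappa+1$ if $v$ is odd.
\end{lemma}

\begin{proof}
Write $v=2y+\epsilon$, with $\epsilon\in\{0,1\}$ and $\nu(y)\geq0$. For $i\geq1$, at least $\lfloor i/2\rfloor$ of the factors in the numerator of $\binom{2y+\epsilon}i$ are divisible by $2$ as polynomials in $y$. Also $\nu(i!)\leq i-1$. Thus all coefficients of the polynomial $\binom{2y+\epsilon}i(-2)^i$ have valuation at least $\lfloor i/2\rfloor+1$.

The sum over all $i\geq0$ therefore converges to a $2$-adic power series in $y$ whose coefficients tend to zero. By the binomial theorem, it equals $(-1)^\epsilon$ at every nonnegative integer $y$. By Strassmann's theorem, a nonzero series of this kind has only finitely many zeros among the $2$-adic integers. So our series is the constant $(-1)^\epsilon$. The terms with $i>k$ have valuation at least $\kappa+1$, which proves the lemma.
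\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Identify $\Gr$ with the orthogonal projectors in $M_{c,m}$ through their kernels, and then with a subset of $M$. Apply Theorem~\ref{thm:split} to the component of $M$ that contains $\Gr$. On $\Gr$, both the normal bundle $N$ of $M$ and $\Sym^2\tau$ become trivial after adding the tangent bundle of $M$. They are therefore stably isomorphic.

(a) We have $w(N)=\rho\big(\prod_{a<b}(1+t_a+t_b)\big)$. Suppose that $r\leq c-1$. If $c=2$, then $N$ is trivial by \eqref{split}, whereas $w_1(N)=\rho(t_1+t_2)\neq0$.

Let $c\geq3$. Since $m-c\geq\binom c2+1\geq2(c-1)$, Lemma~\ref{lem:roots} applies to every $\E_j$. A linear form other than $0$ and $e_1:=t_1+\dots+t_c$ has at least $c$ images under permutations. So all forms $u_a$ belong to $\{0,e_1\}$, and $w(N)$ is a power of $1+\rho(e_1)$. Compare the terms of degree $\binom c2$, a degree in which $\rho$ is injective. We find that $\prod_{a<b}(t_a+t_b)$ is zero or a power of $e_1$, which is false.

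For the remaining parts, note that a decomposition $\R^s=A\oplus B$ of a trivial bundle gives
\begin{equation}\label{symid}
\Sym^2A\oplus B^{\oplus s}\cong\Sym^2\R^s\oplus\Lambda^2B.
\end{equation}
Indeed, both sides are isomorphic to $\Sym^2A\oplus(A\otimes B)\oplus(B\otimes B)$.

(b) Let $k=\lfloor c/2\rfloor$, and regard $\C^{k+1}$ as a real subspace of $\R^{c+2}$. Map $\CP^k$ to $\Gr$ by sending a complex line to its orthogonal complement in $\R^{c+2}\subseteq\R^m$, and pull back all bundles. Apply \eqref{symid} with $s=c+2$ and with $B$ the real plane bundle underlying $L$. Then $\Lambda^2B$ is trivial and $B\otimes\C=L\oplus\bar L$. Since $N$ has rank $d$,
\[
\ch(N\otimes\C)=d+2(c+2)-(c+2)(e^z+e^{-z}).
\]

Suppose that $r\leq c/4$, so that $2r\leq k$. By \eqref{split} and Lemma~\ref{lem:parity}, we also have $\ch(N\otimes\C)=\sum_{i=1}^de^{v_iz}$, with every $v_i$ even or odd. By \eqref{moments},
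\[
\sum_{i=1}^dq_k(v_i)=\big(d+2(c+2)\big)q_k(0)-(c+2)\big(q_k(1)+q_k(-1)\big).
\]
Let $t$ be the number of odd $v_i$. Lemma~\ref{lem:sign} gives
\[
d-2t\equiv d+4(c+2)\pmod{2^{\kappa+1}},\qquad\kappa=\lfloor(k+1)/2\rfloor=\lfloor(c+2)/4\rfloor.
\]
So $2^\kappa$ divides the positive integer $t+2(c+2)$. As $t\leq d$, this contradicts the assumption on $d$.

(c) Here $\Gr$ is $\RP^c$. Let $B=\tau^\perp$ be its tautological line bundle. The reduced complex $K$-theory of $\RP^c$ is cyclic of order $2^e$, where $e=\lfloor c/2\rfloor$. It is generated by $\xi=[B\otimes\C]-1$, and $\xi^2=-2\xi$ \cite[\S7]{adams}. By \eqref{symid}, $[N\otimes\C]-d=-m\xi$. Put $R=r(r+1)/2$. We may assume that $R<e$.

Consider a summand $N_j$ of rank $s\leq R$, and write $[N_j\otimes\C]-s=a_j\xi$ with an integer $a_j>s$. We use the $\gamma$-operations as in \cite{atiyah}. The operation $\gamma^{s+1}$ vanishes on the reduced class of a bundle of rank $s$, and $\gamma_t(a_j\xi)=(1+t\xi)^{a_j}$. Hence $2^e$ divides $2^s\binom{a_j}{s+1}$.

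Choose $b_j\in\{0,\dots,s\}$ to maximize $\nu(a_j-b_j)$. For the other $i$ in this range, $\nu(a_j-i)\leq\nu(b_j-i)$. It follows that
\[
e-R\leq\nu\Big(\tbinom{a_j}{s+1}\Big)\leq\nu(a_j-b_j)+\nu\big(b_j!\,(s-b_j)!\big)-\nu\big((s+1)!\big)\leq\nu(a_j-b_j).
\]
Summing over $j$ gives $-m\equiv\sum_jb_j\pmod{2^{e-R}}$, where $0\leq\sum_jb_j\leq d$. Therefore $2^{e-R}\leq d+m$.
\end{proof}

The separation persists for compact feasible sets and globally defined data.

\begin{corollary}\label{cor:hierarchy}
For every $r\geq1$, there is a compact connected set with no $r$-naive description that has a description of multiplicity $r+1$, by smooth functions on the whole space, satisfying the facial CRCQ at every feasible point.
\end{corollary}

\begin{proof}
Take $c=r+1$ and $m>c(c+1)/2$. Add to \eqref{rank} the constraint
\[
\psi(X):=\tfrac14-\sum_{i>c}(\sigma_i(X)-1)^2\geq0,
\]
which is smooth on $U$. The feasible set $\Omega$ is compact. It is connected, since each of its points is joined by a feasible segment to the projector onto its range.

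At a feasible point with $\psi(X)=0$, the gradient $\nabla\psi(X)=-2(X-I)(I-Q(X))$ is nonzero and orthogonal to $\Sym^2\Ker X$. So $(\Xi,\psi)$ is a submersion there, and Remark~\ref{rem:crit} applies with $B^TC^*=\S^c\times\R_+$. Thus the facial CRCQ holds on all of $\Omega$.

To obtain global data, take a smooth function $\chi$ with compact support in $U$ and equal to one near $\Omega$. Multiply all constraints by $\chi$, extend them by zero, and add the constraint $\chi\geq\frac12$. The feasible set is unchanged, and near it we have only added an inactive constraint.

Finally, suppose that $\Omega$ has an $r$-naive description. Restricting it to $\{X\in U\mid\psi(X)>0\}$, we obtain a description of an open subset of $M_{c,m}$ that contains all the projectors. By Remark~\ref{rem:naive}, it is regular and has multiplicity at most $r$. This contradicts Theorem~\ref{thm:rank}(a).
\end{proof}

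\begin{remark}
Regularity cannot be replaced by an error bound in these results. Every smooth submanifold is described on a tubular neighborhood by the equations $x-\pi(x)=0$, which satisfy a local error bound and have multiplicity zero. Our proofs also do not cover the conditions weak-CRCQ and weak-CPLD of \cite{seq}, reductions that mix different blocks, or many-to-one parametrizations such as $X=YY^T$.
\end{remark}

\section{Conclusion}

We have shown that the restriction to simple eigenvalues in \cite{naive} cannot be compensated by rewriting the constraints, and that the same is true of any bound on the multiplicity. Among regular descriptions, each further multiplicity gives new compact feasible sets. For smooth submanifolds of codimension $c$, the worst case is exactly $c+1$, and the facial CRCQ attains it.

For positive semidefinite matrices with a kernel of dimension $c\geq2$, the usual formulation is optimal when $m>c(c+1)/2$. It is optimal up to a factor of four when $c\geq38$ and $m\geq c+2$. We have not determined the exact value for smaller $m$. In particular, for matrices of rank one a gap remains between our lower bound of order $\sqrt m$ and the upper bound $m-1$.

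\end{document}
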